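# Sharp Adaptation-Rate Limits for Tube MPC with Frozen Parameter Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive model predictive controller (MPC) that predicts with its latest parameter estimate must remain feasible when that estimate moves. The output feedback scheme of Dey, Dhar and Bhasin ensures this with margins that grow linearly along the horizon $N$, which limits the adaptation rate to order $1/N$. We determine how far this can be improved, in the worst case over problems with a common $\lambda$-contractive terminal set, one-step prediction error $\omega<1-\lambda$ and adaptation rate $\delta$, both measured relative to that set. Scaling the constraints down along the horizon gives recursive feasibility up to an explicit rate $\delta_N$. This rate decreases to a positive limit $\delta^*$, equal to $(1-\sqrt\lambda)^2$ when $\omega\le1-\sqrt\lambda$. For $\lambda\ge1/2$, additive margins alone cannot improve the $1/N$ bound, and a second-order example shows that no offline combination of margins and nonincreasing scalings tolerates more than $\delta_N$. Below $\delta^*$ and for long horizons, the gain and terminal set may depend on the estimate, provided the sets contain a fixed neighborhood of the origin. Above $\delta^*$, with such estimate-dependent sets, there is a sequence of models for which no controller meets the constraints.

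## I. Introduction

Adaptive MPC changes its prediction model while it runs. The simplest way to use a new parameter estimate is to freeze it over the horizon. The plan made at one instant is then not a trajectory of the model used at the next, and the usual shifting argument for recursive feasibility fails. How much must be held in reserve to repair it? Must the reserve grow with the horizon? How fast may the estimate move?

Dey, Dhar and Bhasin [1] address the output feedback case by combining an adaptive observer with the homothetic tubes of [2]. At prediction step $i$ they guard against a disturbance in $\Omega_2\oplus i\Omega_3$, where $\Omega_2$ bounds the one-step error and $\Omega_3$ bounds the effect of one parameter update. The terminal set must absorb the last of these sets, so the product of horizon and adaptation rate is bounded. They note that this growth is conservative but needed by their proof [1, Remark 4]. The multivariable extension [3] retains it.

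Other schemes avoid the difficulty by predicting with a whole parameter set [4], [5], delaying new estimates [6], constraining each update so that the previous plan survives [7], or softening the state constraints [8]. The recent adaptive tube schemes [9], [10] need no common feedback gain, and [10] also removes the horizon dependence. Both rely on a backup that keeps the old estimate when the new one is unsuitable. To our knowledge, the limits of a scheme that always predicts with its current estimate under hard constraints have not been determined.

In this paper, we allow arbitrary offline margins in the optimization problem of [1], together with nonincreasing scalings of the constraints. Let $\delta$ be the adaptation rate, $\omega$ the one-step error and $\lambda$ the contraction factor, as defined in Section II.

- With a common terminal set, scaling gives recursive feasibility for $\delta\le\delta_N$, where $\delta_N\ge\delta^*>0$ for all $N$ (Theorem 1). The bound obtained from [1] is $(1-\lambda-\omega)/(N-1)$.
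- For $\delta_N<\delta\le\lambda$, a second-order example defeats every design in this class (Theorem 3). If $\omega=\delta$, the failure occurs with a constant plant and the observer of [1] (Corollary 2).
- Without scaling, and for $\delta\le\lambda$, every margin of [1] is necessary in the worst case (Theorem 4).
- With estimate-dependent terminal sets containing a fixed neighborhood of the origin, long horizons succeed for $\delta<\delta^*$ (Theorem 2). For $\delta>\delta^*$, a model sequence of high enough order defeats every controller (Theorem 5).

Several ingredients are known. Correcting a shifted plan by local feedback is due to Chisci, Rossiter and Zappa [11]. Scalar tightening factors appear in [12], and state bounds that shrink along the horizon appear in [13]. Deducing stability from frozen models and slow variation is classical [14]–[16]. Our contribution is the tightening recursion that accounts for model updates, together with the matching lower bounds.

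*Notations:* $\oplus$, $\ominus$ and $conv$ denote Minkowski sum, Pontryagin difference and convex hull. $\mathbb I_g^h\triangleq\{g,\dots,h\}$, $\mathbf e_j$ is the $j$th unit vector, and $x^{(j)}$ is the $j$th entry of $x$. We repeatedly use $a\mathbb A\oplus b\mathbb A=(a+b)\mathbb A$ for convex $\mathbb A$ and $a,b\ge0$.

## II. Problem Formulation

The plant in [1] is single-input single-output and in observable canonical form:
$$x_{t+1}=Ax_t+bu_t,\quad y_t=x_t^{(1)},\quad x_t\in\mathcal X,\quad u_t\in\mathcal U.\tag{1}$$
Thus $A\mathbf e_j=\mathbf e_{j-1}$ for $j\ge2$. The unknown $[A\;\,b]$ lies in a polytope $\Psi$. An adaptive observer with a Schur stable matrix $F$ of the same form produces estimates $\hat\psi_t=[\hat A_t\;\,\hat b_t]\in\Psi$ and
$$\hat x_{t+1}=F\hat x_t+(\hat A_{t+1}-F)\mathbf e_1y_t+\hat b_{t+1}u_t .$$

We use the following facts from [1, Sec. IV], none of which requires parameter convergence. If the constraints in (1) have held before time $t$, then $x_t-\hat x_t$ lies in a known set $\mathbb W_{oa}$. Let $\widehat{\mathcal X}\triangleq\mathcal X\ominus\mathbb W_{oa}$ and $\mathcal Z\triangleq\widehat{\mathcal X}\times\mathcal U$. If also $(\hat x_t,u_t)\in\mathcal Z$, then
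$$\hat x_{t+1}=\hat A_t\hat x_t+\hat b_tu_t+\varepsilon_t\tag{2}$$
with $\varepsilon_t\in\Omega_2$. Moreover, $(\hat\psi_{t+1}-\hat\psi_t)\mathcal Z\subseteq\Omega_3$.

The MPC works only with (2), which we describe by three numbers: $\lambda\in(0,1)$, $\omega\in(0,1-\lambda)$ and $\delta>0$.

**Assumption 1.** $\widehat{\mathcal X}$ and $\mathcal U$ are compact convex polytopes containing their origins. At each $t$, a gain $K_t$ and a convex polytope $T_t\ni0$ are available such that
$$T_t\subseteq\widehat{\mathcal X},\quad K_tT_t\subseteq\mathcal U,\quad(\hat A_t+\hat b_tK_t)T_t\subseteq\lambda T_t.\tag{3}$$
As long as $(\hat x_s,u_s)\in\mathcal Z$ for all $s\le t$,
$$\varepsilon_t\in\omega T_{t+1},\qquad(\hat\psi_{t+1}-\hat\psi_t)\mathcal Z\subseteq\delta T_{t+1}.\tag{4}$$

**Assumption 2.** $K_t=K$ and $T_t=T$ for all $t$.

Assumption 2 is made in [1], where (4) follows from $\Omega_2\subseteq\omega T$ and $\Omega_3\subseteq\delta T$. Taking only a fraction of each parameter update reduces $\delta$ in proportion, so we call $\delta$ the *adaptation rate*.

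A *design* with horizon $N\ge2$ consists of compact *margins* $E_0,\dots,E_{N-1}\subset\mathbb R^n$ containing the origin, and *scalings* $1=g_0\ge g_1\ge\dots\ge g_N>0$. It is fixed offline and may depend on all the problem data.

Let $\tau^k$ be the vertices of $T_t$. The tube sections are $S_{i|t}=\{\beta_{i|t}\}\oplus\alpha_{i|t}T_t$ with $\alpha_{i|t}\ge0$, and an input $u^k_{i|t}$ is attached to each vertex $s^k_{i|t}=\beta_{i|t}+\alpha_{i|t}\tau^k$. The constrained optimal control problem (COCP) minimizes an arbitrary cost subject to, for all $k$ and $i\in\mathbb I_0^{N-1}$,
$$S_{0|t}=\{\hat x_t\},\qquad u^k_{0|t}=u_{0|t},\tag{5a}$$
$$S_{i|t}\subseteq g_i\widehat{\mathcal X},\qquad u^k_{i|t}\in g_i\mathcal U,\tag{5b}$$
$$S_{N|t}\subseteq g_NT_t,\tag{5c}$$
$$\hat A_ts^k_{i|t}+\hat b_tu^k_{i|t}\in S_{i+1|t}\ominus E_i.\tag{5d}$$
The applied input is $u_t=u_{0|t}$.

A design is *recursively feasible* if feasibility at time $t$ implies feasibility at $t+1$ for all $\varepsilon_t$ and $\hat\psi_{t+1}\in\Psi$ obeying (4). It is *nontrivial* if (5) is feasible for at least one state and one estimate in $\Psi$.

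The design of [1] has $g_i=1$ and $E_i=\Omega_2\oplus i\Omega_3$. For $\Omega_2=\omega T$ and $\Omega_3=\delta T$, its terminal condition [1, eq. (24)] is
$$\omega+(N-1)\delta\le1-\lambda.\tag{6}$$

We will use the following consequence of (5), obtained by interpolating the vertex inputs.

**(P)** For every feasible solution and all $\epsilon_i\in conv(E_i)$, there is a trajectory $\xi_{i+1}=\hat A_t\xi_i+\hat b_tv_i+\epsilon_i$ with $\xi_0=\hat x_t$, $v_0=u_{0|t}$, $\xi_i\in S_{i|t}$ and $v_i\in g_i\mathcal U$.

In particular, if all $E_i=\{0\}$, then (5) is feasible exactly when it is feasible with singleton sections.

## III. The Critical Adaptation Rate

The scalings will be given by the recursion
$$\gamma_0=1,\quad\gamma_1=1-\omega,\quad\gamma_{i+1}=(1+\lambda-\delta)\gamma_i-\lambda\gamma_{i-1}.\tag{7}$$
While the $\gamma_i$ are positive, the ratios $\nu_i\triangleq\gamma_{i+1}/\gamma_i$ satisfy $\nu_0=1-\omega$ and $\nu_{i+1}=\Phi(\nu_i)$, where
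$$\Phi(\nu)\triangleq1+\lambda-\delta-\frac\lambda\nu=\nu+\frac{(1-\nu)(\nu-\lambda)}{\nu}-\delta.\tag{8}$$
Define
$$\delta^*\triangleq\max_{\lambda\le\nu\le1-\omega}\frac{(1-\nu)(\nu-\lambda)}\nu=\begin{cases}(1-\sqrt\lambda)^2,&\omega\le1-\sqrt\lambda,\\[2pt]\dfrac{\omega(1-\lambda-\omega)}{1-\omega},&\text{otherwise.}\end{cases}\tag{9}$$

**Lemma 1.**

(a) For $N\ge2$, the values $\delta\ge0$ for which $\nu_0,\dots,\nu_{N-1}\ge\lambda$ form an interval $[0,\delta_N]$. On this interval these ratios are at most $1$, and $\nu_{N-1}=\lambda$ at $\delta=\delta_N$.

(b) If $\delta>\delta^*$, every orbit of $\Phi$ starting in $(0,1-\omega]$ reaches a nonpositive value.

(c) $\delta_N>(1-\lambda-\omega)/(N-1)$, and $\delta_N$ decreases to $\delta^*$.

*Proof:* The map $\Phi$ is increasing in $\nu>0$ and decreasing in $\delta$, and $\Phi(1)\le1$. If $\delta\le\delta^*$, the maximizer $\bar\nu$ in (9) satisfies $\Phi(\bar\nu)\ge\bar\nu$, so $\nu_i\ge\bar\nu\ge\lambda$ for all $i$.

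(a) By monotonicity and continuity, the set is a closed interval containing $[0,\delta^*]$, and the ratios are at most $1$. The condition on $\nu_1$ makes it bounded. At its right endpoint some $\nu_i$ equals $\lambda$. Since $\Phi(\lambda)=\lambda-\delta_N<\lambda$ there, this index is $N-1$.

(b) On $(0,1-\omega]$, (8) gives $\Phi(\nu)\le\nu-(\delta-\delta^*)$.

(c) The intervals in (a) are nested, and by (b) their intersection is $[0,\delta^*]$. Summing (7) gives
$$\gamma_{i+1}-\lambda\gamma_i=1-\lambda-\omega-\delta\sum_{j=1}^i\gamma_j .$$
At $\delta=\delta_N$ and $i=N-1$ the left side vanishes, while $0<\gamma_j<1$ for $j\in\mathbb I_1^{N-1}$. This proves the inequality. ∎

The recursion (7) is a damped oscillator, critically damped at $\sqrt\lambda+\sqrt\delta=1$. It will reappear as the worst-case plant.

## IV. MPC with Shrinking Constraints

### A. A common terminal set

A model update perturbs each predicted step in proportion to the size of the predicted state and input. Forcing the prediction to shrink therefore reduces the perturbations that must be absorbed.

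**Theorem 1.** Let Assumptions 1 and 2 hold. Let $E_i=m_iT$ with $m_i\ge0$, and put $r_i\triangleq g_{i+1}-\lambda g_i-m_i$. If
$$r_0\le1-\lambda-\omega,\qquad r_i\le r_{i-1}-\delta g_i\;\;\forall i\in\mathbb I_1^{N-1},\qquad r_{N-1}\ge0,\tag{10}$$
then the design is recursively feasible, and (5) is feasible for all $\hat x_t\in T$. In particular, $g_i=\gamma_i$, $E_i=\{0\}$ is such a design whenever $\delta\le\delta_N$, and hence for every horizon when $\delta\le\delta^*$.

*Proof:* Let $d_i\triangleq g_i-g_{i+1}\ge0$. The first two conditions in (10) can be rewritten as
$$\omega\le m_0+d_0,\qquad\delta g_{i+1}+\lambda d_i+m_i\le m_{i+1}+d_{i+1}\quad\forall i\in\mathbb I_0^{N-2}.$$
Given any feasible solution at time $t$, set
$$S'_i\triangleq S_{i+1|t}\oplus d_iT\quad\forall i\in\mathbb I_0^{N-1},\qquad S'_N\triangleq g_NT .$$

For $i\le N-2$, attach the input $u^k_{i+1|t}+d_iK\tau^k$ to the vertex $s^k_{i+1|t}+d_i\tau^k$. By (3), this pair lies in $g_{i+1}\mathcal Z\oplus d_i\mathcal Z=g_i\mathcal Z$. With $z\triangleq(s^k_{i+1|t},u^k_{i+1|t})$, its image under the new model is
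$$\hat\psi_tz+(\hat\psi_{t+1}-\hat\psi_t)z+d_i(\hat A_{t+1}+\hat b_{t+1}K)\tau^k\in\{\hat\psi_tz\}\oplus(\delta g_{i+1}+\lambda d_i)T .$$
Adding $m_iT$ gives a subset of $\{\hat\psi_tz\}\oplus(m_{i+1}+d_{i+1})T$, which lies in $S'_{i+1}$ by (5d) at time $t$.

For $i=N-1$, (5c) gives $S'_{N-1}\subseteq g_{N-1}T$. The feedback $K$ then satisfies (5b), and it satisfies (5d) because $r_{N-1}\ge0$.

Finally, $\omega\le m_0+d_0$ implies $\hat x_{t+1}\in S'_0$. Replace $S'_0$ by $\{\hat x_{t+1}\}$ and use the corresponding convex combination of its vertex inputs. This is a feasible solution at $t+1$.

By (10), every $r_i$ is nonnegative, so the sections $g_iT$, $i\ge1$, with feedback $K$ are feasible from any point of $T$. For $g_i=\gamma_i$ and $m_i=0$, (7) gives equality in the first two conditions of (10). Lemma 1(a) gives the third and shows that the scalings are positive and nonincreasing. ∎

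**Remark 1.** The choice $g_i=1$, $m_i=\omega+i\delta$ recovers (6). Since (10) is linear, intermediate designs can be found by linear programming. The design $g_i=\gamma_i$ needs no tube variables at all.

**Remark 2.** The candidate above also preserves the additional constraints $S_{i|t}\subseteq g_iT$ for $i\ge N-t$. Imposing them gives $\hat x_t\in T$ for all $t\ge N$, whatever the cost.

### B. Terminal sets that depend on the estimate

We now drop Assumption 2. Successive gains and terminal sets need not be close to each other.

**Theorem 2.** Let Assumption 1 hold with $\delta<\delta^*$, and suppose $\widehat{\mathcal X}\subseteq RT_t$ for some $R>0$ and all $t$. By (9), one can choose $\nu\in(\lambda,1-\omega)$ with $\delta\nu<(1-\nu)(\nu-\lambda)$. Put
$$\kappa\triangleq\max\Big\{\omega,\frac{\delta\nu}{\nu-\lambda}\Big\},\qquad\eta\triangleq1-\nu-\kappa>0 .$$
Then $g_i=\nu^i$, $E_i=\{0\}$ is recursively feasible for every horizon $N\ge R\nu/(\eta(\nu-\lambda))$.

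*Proof:* Take the trajectory given by (P) at time $t$ and continue it with $K_t$ from step $N$ on. Since $\lambda<\nu$, this is a trajectory $z_i=(\xi_i,v_i)\in\nu^i\mathcal Z$, $i\ge0$, of the model $\hat\psi_t$.

Write $K'=K_{t+1}$, $T'=T_{t+1}$ and $G=\hat A_{t+1}+\hat b_{t+1}K'$. Define
$$q_0=\varepsilon_t,\qquad q_{i+1}=Gq_i+(\hat\psi_{t+1}-\hat\psi_t)z_{i+1}.$$
As $\omega\le\kappa$ and $\lambda\kappa+\delta\nu\le\kappa\nu$, induction gives $q_i\in\kappa\nu^iT'$. Hence
$$z'_i=(\xi'_i,v'_i)\triangleq z_{i+1}+(q_i,K'q_i)\in(1-\eta)\nu^i\mathcal Z,$$
and $z'$ is a trajectory of $\hat\psi_{t+1}$ starting at $\hat x_{t+1}$.

It remains to reach the new terminal set. Let $\tilde q_0=0$ and $\tilde q_{i+1}=G\tilde q_i+\xi'_{i+1}/N$. As $\lambda\eta+R\nu/N\le\eta\nu$, induction gives $\tilde q_i\in\eta\nu^iT'$. For $i\in\mathbb I_0^N$, set
$$z''_i\triangleq(1-i/N)z'_i+(\tilde q_i,K'\tilde q_i)\in\nu^i\mathcal Z .$$
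Then $\hat\psi_{t+1}z''_i=(1-\frac{i+1}N)\xi'_{i+1}+\tilde q_{i+1}$, so $z''$ is also a trajectory of $\hat\psi_{t+1}$ from $\hat x_{t+1}$. Its final state is $\tilde q_N\in\nu^NT'$. ∎

**Corollary 1.** Under the hypotheses of Theorem 1 or 2, with the observer of Section II, feasibility at $t=0$ implies $x_t\in\mathcal X$ and $u_t\in\mathcal U$ for all $t$.

*Proof:* Suppose the constraints have held before $t$ and (5) is feasible at $t$. Then $u_t\in\mathcal U$ and $x_t\in\widehat{\mathcal X}\oplus\mathbb W_{oa}\subseteq\mathcal X$. Also (4) holds, so (5) is feasible at $t+1$. ∎

## V. Limits of Improvement

Throughout this section, $\mu\triangleq\lambda-\delta$ and $\mathcal U=[-1,1]$.

In Sections V-A and V-B we take $\delta\le\lambda$ and $T=[-1,1]\mathbf e_1$, and write $T^-\triangleq T\oplus\{-\mathbf e_1\}$. The tube sections are then segments parallel to $\mathbf e_1$. By (5d), the margins of a nontrivial design lie on the $\mathbf e_1$-axis, so
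$$conv(E_i)=\{M_i\mathbf e_1\}\oplus m_iT^-\quad\text{with }0\le M_i\le2m_i.\tag{11}$$
Define $\alpha_0=0$ and $\alpha_{i+1}=\mu\alpha_i+m_i$. The trajectories in (P) for $\epsilon_i=M_i\mathbf e_1$ and for $\epsilon_i=(M_i-2m_i)\mathbf e_1$ will be called *upper* and *lower*.

### A. No design tolerates more than $\delta_N$

Let $\sigma\triangleq1+\lambda-\delta_N$, and let $\Psi$ consist of the models
$$A=\begin{bmatrix}\sigma&1\\-\lambda&0\end{bmatrix},\qquad b(\theta)=\begin{bmatrix}\sigma-\theta\\-\lambda\end{bmatrix},\qquad\theta\in[\mu,\lambda].\tag{12}$$
With $K=[-1\;\;0]$, the matrix $A+b(\theta)K$ has rows $[\theta\;\;1]$ and $[0\;\;0]$. Thus (3) holds on all of $\Psi$ when $\widehat{\mathcal X}\supseteq T$, and every change of estimate within $\Psi$ obeys (4).

**Theorem 3.** Let $N\ge2$ and $\delta_N<\delta\le\lambda$. There is $L\ge1$ such that, for the data (12) and any $\widehat{\mathcal X}\supseteq[-L,L]^2$, no nontrivial design with horizon $N$ is recursively feasible, whatever the cost.

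*Proof:* Fix a nontrivial design.

*Step 1: $\alpha_i\le g_i$.* Take any feasible solution, with parameter $\theta$. Its upper and lower trajectories differ by vectors $\Delta_i\mathbf e_1$, with $\Delta_0=0$. By the second row of (12), their inputs differ by $-\Delta_i$. The first row then gives $\Delta_{i+1}=\theta\Delta_i+2m_i$, so $\Delta_i\ge2\alpha_i$. The input constraints for $i<N$, and (5c) for $i=N$, give $\Delta_i\le2g_i$.

*Step 2: a feasible state.* Since $A$ is invertible, we can define $\bar\xi_N,\dots,\bar\xi_0$ backwards by
$$\bar\xi_N=g_N\mathbf e_1,\qquad\bar\xi_{i+1}=A\bar\xi_i-g_ib(\mu)+M_i\mathbf e_1 .$$
Take $\hat x_0=\bar\xi_0$ and $\hat b_0=b(\mu)$. Use the sections $\{\bar\xi_i\}\oplus\alpha_iT^-$, with input $-g_i+K(s-\bar\xi_i)$ at a vertex $s$.

These inputs lie in $[-g_i,-g_i+2\alpha_i]\subseteq g_i\mathcal U$. Condition (5d) follows from (11) and $(A+b(\mu)K)T^-\subseteq\mu T^-$. Condition (5c) follows from $\alpha_N\le g_N$. The vector $\bar\xi_i$ is a fixed linear function of the numbers $g_j$ and $M_j$ with $j\ge i$, all of which lie in $[0,2g_i]$. Hence the $i$th section lies in $g_i[-L,L]^2$ for an $L$ independent of the design, and (5) is feasible at $t=0$.

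*Step 3: a necessary condition for feasibility.* Let $\gamma_i$ solve (7) with $\delta_N$ in place of $\delta$, and put $w_i\triangleq\gamma_i/\lambda^i$ for $i\in\mathbb I_0^{N+1}$. Define $w_{-1}$ so that
$$w_{i-1}+\lambda w_{i+1}=\sigma w_i\qquad\forall i\in\mathbb I_0^N.\tag{13}$$
By (7) and Lemma 1(a),
$$w_0=1,\quad w_0-\lambda w_1=\omega,\quad w_{N-1}=w_N,\quad\lambda w_{i+1}\le w_i\le w_{i+1}\;\;\forall i\in\mathbb I_0^{N-1}.\tag{14}$$
The row vectors $p_i\triangleq[w_{i-1}\;\;w_i]$ satisfy
$$p_{i+1}A=p_i,\qquad p_{i+1}b(\theta)=w_{i-1}-\theta w_i,\qquad p_{i+1}\mathbf e_1=w_i .$$
Therefore, for $l\in\{0,1\}$, the upper trajectory of any feasible solution obeys
$$p_l\xi_0+\sum_{i=0}^{N-1}\big[(w_{i+l-1}-\theta w_{i+l})v_i+w_{i+l}M_i\big]=p_{N+l}\xi_N\le w_Ng_N.\tag{15}$$

*Step 4: the first input is forced.* Apply (15) at $t=0$ with $l=0$ and $\theta=\mu$. The coefficient of $v_0$ is $\omega+\delta-\delta_N>0$. The coefficients of the other inputs are positive by (14) and $\mu<\lambda$. By the construction of $\bar\xi_0$, equality holds in (15) for the smallest admissible inputs $v_i=-g_i$. Hence every feasible solution has $u_0=-1$.

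*Step 5: the next problem is infeasible.* Take $\varepsilon_0=\omega\mathbf e_1$ and $\hat b_1=b(\lambda)$. Then $\hat x_1=\bar\xi_1+(\omega-M_0)\mathbf e_1$, and telescoping along $\bar\xi$ gives
$$p_1\hat x_1=\omega-M_0+w_Ng_N+\sum_{i=1}^{N-1}\big[(w_{i-1}-\mu w_i)g_i-w_iM_i\big].$$
If (5) were feasible at $t=1$, then (15) with $l=1$ and $\theta=\lambda$ would give
$$p_1\hat x_1\le w_Ng_N+\sum_{i=0}^{N-1}\big[(w_i-\lambda w_{i+1})g_i-w_{i+1}M_i\big].$$
Subtracting, and using (13) and $w_0-\lambda w_1=\omega$, we obtain
$$(\delta-\delta_N)\sum_{i=1}^{N-1}w_ig_i+\sum_{i=0}^{N-1}(w_{i+1}-w_i)M_i\le0 .$$
The first term is positive and the second is nonnegative, a contradiction. ∎

Data with a given adaptation rate also satisfy (4) for every larger rate. Thus Theorems 1 and 3 identify $\delta_N$ as the exact worst-case limit whenever $\delta_N<\lambda$. This includes all $\lambda\ge1/2$, because $\delta_N\le\delta_2=1-\lambda/(1-\omega)<1-\lambda$.

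**Remark 3.** The obstruction persists when the terminal set has interior points. Let $\delta<\lambda$ and $T=conv\{\pm\mathbf e_1,\pm\mu\mathbf e_2\}$, and consider designs with $E_i=m_iT$ and $\lambda g_i+m_i\le g_{i+1}$. Then (11) holds with $M_i=m_i$, and $\alpha_i\le g_i$ follows by induction. Steps 2–5 are unchanged, since $w_{N+1}=(1-\delta_N/\lambda)w_N$ and so all entries of $p_N$ and $p_{N+1}$ lie in $[0,w_N]$.

When $\omega=\delta$, the update used in Step 5 is one that the observer of [1] actually makes.

**Corollary 2.** In Theorem 3, let $\omega=\delta$. There is a constant plant, with the observer and projected least squares law of [1], for which $\Omega_2=\Omega_3=\delta T$ and the following holds. Every nontrivial design with horizon $N$ has an initial condition that is feasible at $t=0$ and leads to infeasibility at $t=1$.

*Proof:* Let the plant be (12) with $\theta=\lambda$. Since $0<\sigma<1+\lambda$, the matrix $A$ is Schur stable, and we take $F=A$. The definitions in [1] then give $\Omega_2=\Omega_3=\delta T$. Use $\hat x_0$ and $\hat b_0$ from Step 2, and let $x_0=\hat x_0+s\mathbf e_2$ with $s>0$. By Step 4, $u_0=-1$.

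The first update in [1, eqs. (11)–(13)] adds $\rho\,[y_0\;\,0\;\,u_0\;\,0]^T$ times the output prediction error to the parameter vector, and then projects orthogonally onto the parameter set. Here $\rho>0$ depends continuously on $(y_0,u_0)$, which does not involve $s$. The prediction error is $s+\delta$.

Before projection, the estimate of $b^{(1)}$ therefore falls by $\rho(s+\delta)$. Since $|y_0|\le L$, one large $s$ makes this at least $\delta$ for all designs. The projection returns $b(\lambda)$, and $\varepsilon_0=(b(\lambda)-b(\mu))u_0=\delta\mathbf e_1$, as in Step 5.

Finally, choose a compact convex $F$-invariant initial error set containing $0$ and $s\mathbf e_2$. As $A$ is known, $\mathbb W_{oa}$ does not depend on $\mathcal X$, so a large box $\mathcal X$ gives $\widehat{\mathcal X}\supseteq[-L,L]^2$. ∎

### B. Without scaling, linear growth is necessary

Let $n=N+2$, and let $\Psi$ consist of the first-order lags with dead time
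$$A\mathbf e_1=\theta\mathbf e_1,\qquad b=\mathbf e_n,\qquad\theta\in[\mu,\lambda].\tag{16}$$
Take $K=0$ and $\widehat{\mathcal X}=[-1,1]\times[-2,2]^{n-1}$. Again (3) holds on $\Psi$, and every change of estimate obeys (4).

**Theorem 4.** Let $\delta\le\lambda$. If a nontrivial design with all $g_i=1$ is recursively feasible for the data (16), then (6) holds and
$$conv(E_i)\supseteq(\omega+i\delta)T\qquad\forall i\in\mathbb I_0^{N-1}.$$

*Proof:* Inputs do not reach the first coordinate within $N+1$ steps. The first coordinates of the upper and lower trajectories of a feasible solution therefore differ by at least $2\alpha_i$. Hence $\alpha_i\le1$ and $M_i\le2$.

Put $\pi_i\triangleq1-\mu-M_i\in[-2,1]$, and take $\theta=\mu$ and
$$\hat x_0=[1\;\;\pi_0\;\;\cdots\;\;\pi_{N-1}\;\;0]^T .$$
With zero inputs and disturbances $M_i\mathbf e_1$, the first coordinate stays at $1$ and the state at step $N$ is $\mathbf e_1$. Adding $\alpha_iT^-$ to this trajectory gives a feasible tube.

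Now let $\varepsilon_0=\omega\mathbf e_1$ and change $\theta$ to $\lambda$. Let $h_i\le1$ be the first coordinates of the upper trajectory of a feasible solution at $t=1$. Whatever the inputs,
$$h_0=1-M_0+\omega,\qquad h_{i+1}=\lambda h_i+\pi_{i+1}+M_i\;\;\forall i\in\mathbb I_0^{N-2},\qquad h_N=\lambda h_{N-1}+M_{N-1}.$$
For $i\le N-2$, it follows that
$$h_{i+1}+M_{i+1}=h_i+M_i+\delta+(1-\lambda)(1-h_i)\ge h_i+M_i+\delta .$$
Thus $h_i+M_i\ge1+\omega+i\delta$, and so $M_i\ge\omega+i\delta$. The same argument with all signs reversed bounds the other endpoint of $conv(E_i)$. Lastly,
$$1\ge h_N=h_{N-1}+M_{N-1}-(1-\lambda)h_{N-1}\ge\lambda+\omega+(N-1)\delta,$$
which is (6). ∎

### C. Without a common terminal set, no controller passes $\delta^*$

**Theorem 5.** Let $\delta>\delta^*$. There are an order $n$, a box $\widehat{\mathcal X}$, controllable models $\hat\psi_t$ in observable canonical form, and $K_t$, $T_t$, $\varepsilon_t$ satisfying Assumption 1, with $\widehat{\mathcal X}\subseteq RT_t$ for some $R$ and all $t$, such that the solution of (2) from $\hat x_0=0$ leaves $\widehat{\mathcal X}$ for every input sequence.

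*Proof:* *Step 1: a scalar recursion.* Define $Y_{i|0}=0$ for $i\ge0$, and
$$Y_{i|t+1}=Y_{i+1|t}+\omega\lambda^i+\delta\sum_{j=1}^i\lambda^{i-j}Y_{j|t}.\tag{17}$$
We claim that $Y_{0|t^*}>1$ for some $t^*$.

Suppose not. All coefficients in (17) are nonnegative, so $Y_{i|t}$ is nondecreasing in $t$ and $Y_{i|t}\le Y_{0|t+i}\le1$. The limits $\bar Y_i\in(0,1]$ therefore exist and satisfy
$$\bar Y_0-\bar Y_1=\omega,\qquad\bar Y_{i+1}-\bar Y_{i+2}=\lambda(\bar Y_i-\bar Y_{i+1})+\delta\bar Y_{i+1}.$$
The ratios $\bar Y_{i+1}/\bar Y_i$ then form an infinite positive orbit of $\Phi$ starting at $1-\omega/\bar Y_0\le1-\omega$. This contradicts Lemma 1(b). Set $n=t^*+1$.

*Step 2: the models.* Identify $x\in\mathbb R^n$ with the polynomial $x(\zeta)=\sum_jx^{(j)}\zeta^{j-1}$. For $t\in\mathbb I_0^{n-1}$, let
$$f_t\triangleq(1-\lambda\zeta)^t(1-\mu\zeta)^{n-1-t},\qquad\chi_t\triangleq(1-\lambda\zeta)f_t .$$
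Let $\hat A_t$ have first column $(1-\chi_t)/\zeta$, and let $\hat b_t=\mathbf e_n$. Each update thus moves one pole from $\mu$ to $\lambda$. Put $\varepsilon_t=\omega f_{t+1}$ for $t\le n-2$. From time $n-1$ on, keep the model fixed and put $\varepsilon_t=0$.

The canonical form gives
$$(\hat A_tx)(\zeta)=\big(x(\zeta)-x(0)\chi_t(\zeta)\big)/\zeta,\tag{18}$$
so $\hat A_tf_t=\lambda f_t$. Also, for $t\le n-2$, we have $\chi_t=(1-\mu\zeta)f_{t+1}$ and hence
$$(\hat A_{t+1}-\hat A_t)x=\delta x^{(1)}f_{t+1}.$$
Let $\widehat{\mathcal X}$ be a symmetric box with $|x^{(1)}|\le1$ and with positive widths in the other coordinates, large enough to contain every $f_t$.

*Step 3: the terminal sets.* The pair $(\hat A_t,\mathbf e_n)$ is controllable, and so is the pair it induces on $\mathbb R^n/\mathrm{span}(f_t)$. Lift a deadbeat gain for the latter to a gain $K_t$ with $K_tf_t=0$. Then $G_t\triangleq\hat A_t+\mathbf e_nK_t$ satisfies $G_tf_t=\lambda f_t$ and is nilpotent on a complementary invariant subspace.

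Let $T_t$ be the convex hull of $\pm f_t$ and the finitely many vectors $\pm(G_t/\lambda)^kq$, where $k\ge0$ and $q$ ranges over a basis of that subspace. If the basis vectors are short enough, (3) holds. Since $\pm f_t\in T_t$, so does (4). Only finitely many sets $T_t$ occur, each with the origin in its interior, so $R$ exists.

*Step 4: the violation.* Inputs do not affect $\hat x_t^{(1)}$ for $t\le n-1$, so we may set them to zero. By (2) and (18), the power series $Y_t\triangleq\hat x_t/\chi_t$ obeys
$$Y_{t+1}(\zeta)=\Big(1+\frac{\delta\zeta}{1-\lambda\zeta}\Big)\frac{Y_t(\zeta)-Y_t(0)}\zeta+\frac\omega{1-\lambda\zeta}\qquad\forall t\in\mathbb I_0^{n-2}.$$
Its coefficients satisfy (17). Therefore $\hat x^{(1)}_{t^*}=Y_{0|t^*}>1$. ∎

**Remark 4.** Theorems 3 and 4 concern designs of the form (5), and their examples depend on $N$. They do not restrict schemes that reject updates or predict with all of $\Psi$. Theorem 5 covers every controller of (2), even one that knows the future, but it does not assert that an observer attached to a constant plant generates its model sequence.

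## VI. Numerical Example

Let $\lambda=0.81$ and $\omega=0.1$, so that $\delta^*=0.01$. Table I compares the rate allowed by (6) with $\delta_N$, computed from $\gamma_N=\lambda\gamma_{N-1}$.

**Table I.** Largest adaptation rate that can be guaranteed.

| $N$ | 2 | 5 | 10 | 20 | 40 | $\infty$ |
|---|---|---|---|---|---|---|
| Margins only, (6) | 0.0900 | 0.0225 | 0.0100 | 0.0047 | 0.0023 | 0 |
| Margins and scalings, $\delta_N$ | 0.1000 | 0.0306 | 0.0179 | 0.0129 | 0.0110 | 0.0100 |

Next consider the scalar instance of (2) with $\hat A_t=0.86$, $\hat b_t\in[0.05,0.06]$, $K=-1$, $T=\mathcal U=[-1,1]$ and $\widehat{\mathcal X}=[-20,20]$. Here $\delta=0.01$. For $\hat b_t=0.05$, the feasible region is $[-\ell_0,\ell_0]$, where
$$\ell_N=g_N,\qquad\ell_i=\min\{20g_i,\;(\ell_{i+1}-m_i+0.05g_i)/0.86\}.$$

Condition (6) restricts the design of [1] to $N\le10$, and its largest region has $\ell_0\approx1.8$. Theorem 1 gives $g_i=0.9^i$ and admits every horizon, with $\ell_0\approx2.3$, $4.3$ and $12.6$ for $N=10$, $20$ and $40$. The enlargement is specific to this example: scaling also tightens the state constraints, and we do not claim a larger region for every plant.

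## VII. Conclusion

For $\lambda\ge1/2$, the trade-off between horizon and adaptation rate in [1] is the best that additive margins can guarantee. Allowing the constraints to shrink raises the worst-case limit to exactly $\delta_N$, which stays above a positive constant $\delta^*$ as the horizon grows. When the terminal set depends on the estimate and contains a fixed neighborhood of the origin, $\delta^*$ separates the rates at which long-horizon MPC succeeds from those at which every controller of (2) can fail. Open questions include how to choose among the designs in (10) for closed-loop cost, and how much is gained by recomputing the tightening online.
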